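\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of a small time approximation\\ for the Zakai equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lanconelli and Scorolli approximated the solution of the Zakai equation at a time $T<1$, with an $L^q$ error of order $T$, by means of a deterministic equation of Kolmogorov type. We give a short proof of their theorem. The error comes only from the Brownian bridge of the observation, and rotating this noise into an independent copy reduces it to one Gaussian moment, which is known exactly. The setting is theirs: a nondegenerate signal with bounded regular coefficients, a bounded initial density and a bounded Lipschitz sensor. The solution of the Kolmogorov equation is taken to be bounded. Our estimate is explicit and uniform in space. It improves the original constant once a missing factor is restored in the latter, and an example shows that this factor is necessary.
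\end{abstract}

Key words and phrases: nonlinear filtering, Zakai equation, Feynman-Kac formula, Gaussian rotation.

AMS 2020 classification: 60G35, 60H15, 60E15.

\section{Introduction and statement of the main result}

This note simplifies the proof of the theorem of Lanconelli and Scorolli \cite{LS} on the small time behaviour of the Zakai equation
\begin{align}\label{Zakai}
u(t,x)=u_0(x)+\int_0^t\mathcal{L}_x^{\star}u(s,x)ds+\int_0^th(x)u(s,x)dY_s,\quad t\in[0,1],\ x\in\mathbb{R}^d.
\end{align}
The underlying model, on a probability space $(\Omega,\mathcal{F},\mathbb{P})$, consists of:
\begin{itemize}
\item a $d$-dimensional \emph{signal} $dX_t=b(X_t)dt+\sigma(X_t)dB_t$, whose generator has formal adjoint $\mathcal{L}_x^{\star}$;
\item a scalar \emph{observation} $Y_t=y_0+\int_0^th(X_s)ds+W_t$.
\end{itemize}
The standard Brownian motions $B$, $W$ and the initial value $X_0$ are independent.

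Up to normalization, $u(t,\cdot)$ is the conditional density of $X_t$ given the observations \cite{Zakai}. The solvability of \eqref{Zakai} is treated in \cite{Pardoux}, \cite{Kunita} and \cite{BDPV}, and the last two works provide a Feynman-Kac formula for $u$. Known approximations include time discretization \cite{Picard}, Wong-Zakai schemes \cite{HKX} and Wiener chaos expansions \cite{LMR}. The approximation of \cite{LS} is obtained by inserting the increment $Y_T-y_0$ into the solution of a degenerate parabolic equation.

The only earlier proof of its error bound that we know is the original one. It writes both the solution and the approximation as Feynman-Kac averages and applies Minkowski's inequality. We keep this starting point and replace the two estimates that form the body of that proof. The first is a comparison of two arbitrary stochastic exponentials \cite[Lemma 2.1]{LS}, proved through H\"older's inequality and three separate bounds. In its place we compute the norm of a single product of independent random variables, so that no auxiliary exponents appear and no It\^o corrections have to be compared. The second is a reduction to a double time integral of increments of a diffusion, followed by a moment theorem from \cite{Mao}. In its place we use the fact that the mean of a function is its best constant approximation in $L^2$.

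We work under the hypotheses of \cite{LS}.

\begin{assumption}\label{assumption}\quad
\begin{enumerate}
\item The entries of $b$ and $a:=\sigma\sigma^{\top}$, and their partial derivatives of order at most three, are bounded, and $a$ is uniformly elliptic.
\item The law of $X_0$ has a bounded density $u_0$.
\item The sensor $h:\mathbb{R}^d\to\mathbb{R}$ is bounded and Lipschitz, with Lipschitz constant $L$.
\end{enumerate}
\end{assumption}

\begin{remark}
We have $\mathcal{L}_x^{\star}=\frac12\sum_{i,j}a_{ij}\partial^2_{x_ix_j}+\sum_ib_i^{\star}\partial_{x_i}+c$, with the bounded coefficients
\begin{align*}
b_i^{\star}:=\sum_j\partial_{x_j}a_{ij}-b_i,\qquad c:=\frac12\sum_{i,j}\partial^2_{x_ix_j}a_{ij}-\sum_i\partial_{x_i}b_i.
\end{align*}
We write $|\sigma|^2=\operatorname{tr}a$, denote supremum norms by $|\cdot|_{\infty}$, and let $M$ be any constant such that
\begin{align}\label{M}
\max\{|\sigma(x)|^2,|b^{\star}(x)|^2\}\leq M(1+|x|^2),\quad x\in\mathbb{R}^d.
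\end{align}
\end{remark}

Let $\mathbb{P}_1$ have density $\exp\big(-\int_0^1h(X_s)dW_s-\frac12\int_0^1h(X_s)^2ds\big)$ with respect to $\mathbb{P}$. By Girsanov's theorem, $Y-y_0$ is a $\mathbb{P}_1$-Brownian motion. The symbols $\mathbb{E}_1$ and $\Vert\cdot\Vert_q$ stand for the expectation and the $L^q$ norm under $\mathbb{P}_1$, and $\kappa(q):=\sqrt2\big(\Gamma(\frac{q+1}{2})/\sqrt{\pi}\big)^{1/q}$ is the $L^q$ norm of a standard normal variable.

\begin{theorem}\label{main}
Suppose that Assumption \ref{assumption} holds. Let $0<T<1$ and let $v$ be a bounded classical solution of
\begin{align}\label{Kolmogorov}
\begin{cases}
\partial_tv=\mathcal{L}_x^{\star}v-h(x)\partial_yv&\text{on }]0,T]\times\mathbb{R}^d\times\mathbb{R},\\
v(0,x,y)=u_0(x)e^{-\frac{y^2}{2T}}&\text{on }\mathbb{R}^d\times\mathbb{R}.
\end{cases}
\end{align}
For all $q\geq1$ and $K>0$,
\begin{align}\label{estimate}
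\sup_{|x|\leq K}\Big\Vert u(T,x)-e^{\frac{(Y_T-y_0)^2}{2T}}v(T,x,Y_T-y_0)\Big\Vert_q\leq\mathcal{C}_0T,
\end{align}
where
\begin{align*}
\mathcal{C}_0&:=\frac{\pi}{2}\,\kappa(q)\,|u_0|_{\infty}\,e^{T\left(|c|_{\infty}+\frac{q-1}{2}|h|_{\infty}^2\right)}L\Lambda\sqrt{1+T},\\
\Lambda&:=\min\Big\{\max\{|\sigma|_{\infty},|b^{\star}|_{\infty}\},\ \sqrt{M(1+K^2)}\,e^{T(\sqrt M+M/2)}\Big\}.
\end{align*}
In particular, $\mathcal{C}_0$ is bounded independently of $K$.
\end{theorem}

\begin{remark}\label{comparison}
In \cite[Theorem 1.3]{LS}, inequality \eqref{estimate} is stated with the constant
\begin{align*}
\mathcal{C}:={}&\frac{2}{\sqrt3}|u_0|_{\infty}e^{T\left(|c|_{\infty}+\frac{q_1-1}{2}|h|_{\infty}^2+\sqrt M+M/2\right)}\\
&\times\big(\kappa(q_2)+\sqrt T|h|_{\infty}\big)L\sqrt{2(1+K^2)(1+T)},
\end{align*}
where $1/q_1+1/q_2=1/q$. Since $q\leq q_1$, $\kappa(q)\leq\kappa(q_2)$ and $\pi/2<2\sqrt{2/3}$, every such pair of exponents gives
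\begin{align*}
\mathcal{C}_0\leq\sqrt M\,\mathcal{C}.
\end{align*}
Thus Theorem \ref{main} contains the original result, with two necessary amendments.

First, \emph{the constant $\mathcal{C}$ as printed is incorrect, and should be $\sqrt M\,\mathcal{C}$}. The increment estimate at the end of the proof in \cite{LS} lacks a factor $M$. That estimate also requires the linear growth condition \eqref{M}, whereas \cite[(1.6)]{LS} has $\max\{|a|^2,|b^{\star}|\}$ on the left. Remark \ref{example} shows that \eqref{estimate} can fail with the constant $\mathcal{C}$ under either definition of $M$.

Second, a growth restriction on $v$ is implicit in \cite{LS}. Without one, when $\mathcal{L}_x^{\star}=\frac12\partial_x^2$, any multiple of Tychonoff's null solution of the heat equation could be added to $v$. We use boundedness only to obtain the representation \eqref{FKv} below, on which \cite{LS} relies as well. Our proof therefore covers every solution covered by the original argument.
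\end{remark}

\begin{remark}
The idea of the proof is the following. The approximation in \eqref{estimate} equals $\mathbb{E}_1[u(T,x)\,|\,Y_T]$; this is observed in \cite[Remark 1.4]{LS}, but is not used in the proof there. Hence the error is at most the change in $u(T,x)$ caused by resampling the bridge of $Y$ while $Y_T$ is held fixed. If the resampling is carried out along a rotation, the law of the observation never changes, and the velocity is independent of the position. Along each Feynman-Kac path only one Gaussian coordinate of the bridge matters, so a rotation of the plane suffices.

This rotation is the device by which Maurey and Pisier proved the Gaussian Poincar\'e inequality in $L^q$; see \cite{Pisier} and \cite{BV}. The Poincar\'e inequality was applied to stochastic exponentials, together with a Wick product estimate and with unspecified constants, in \cite[Proposition 3.2]{BL}. Resampling part of a Brownian motion to estimate the distance from a conditional expectation is studied systematically in \cite{GY}. Finally, our comparison with the sensor frozen at the starting point is in the spirit of \cite{Picard}.
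\end{remark}

\section{Proof of Theorem \ref{main}}

Fix $|x|\leq K$ and put $\eta:=Y_T-y_0$. On an auxiliary probability space, with expectation $\hat{\mathbb{E}}$ and Brownian motion $\hat B$, let
\begin{align*}
d\xi_s=b^{\star}(\xi_s)ds+\sigma(\xi_s)d\hat B_s,\quad\xi_0=x.
\end{align*}
With $|\cdot|_2$ the norm of $L^2([0,T])$, set
\begin{align*}
A:=u_0(\xi_T)e^{\int_0^Tc(\xi_s)ds},\quad f(s):=h(\xi_{T-s}),\quad m:=\frac1T\int_0^Tf(s)ds,\quad\delta:=|f-m|_2.
\end{align*}

\emph{The representations.} The only result we quote beyond basic stochastic calculus is the Feynman-Kac formula for \eqref{Zakai} (\cite[formula (2.9)]{BDPV}; see also \cite{Kunita}). Under Assumption \ref{assumption} it reads
\begin{align}\label{FKu}
u(T,x)=\hat{\mathbb{E}}[AZ],\qquad Z:=e^{\int_0^Tf(s)dY_s-\frac12|f|_2^2}.
\end{align}
By It\^o's formula and \eqref{Kolmogorov}, the bounded process $e^{\int_0^sc(\xi_r)dr}v\big(T-s,\xi_s,y-\int_0^sh(\xi_r)dr\big)$ is a martingale. Hence $v(T,x,y)=\hat{\mathbb{E}}[Ae^{-(y-mT)^2/(2T)}]$, and
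\begin{align}\label{FKv}
e^{\frac{\eta^2}{2T}}v(T,x,\eta)=\hat{\mathbb{E}}[A\bar Z],\qquad\bar Z:=e^{m\eta-\frac12m^2T}.
\end{align}

\emph{The rotation.} Fix the path $\xi$. Since $f-m$ is orthogonal to the constants, $N:=\int_0^T(f(s)-m)dY_s$ is an $\mathcal{N}(0,\delta^2)$ variable independent of $\eta$, and $Z=\bar Ze^{N-\delta^2/2}$. On an extension of $(\Omega,\mathcal{F},\mathbb{P}_1)$, take a copy $N'$ of $N$ independent of $(\eta,N)$ and define
\begin{align*}
Z_{\theta}:=\bar Ze^{N\cos\theta+N'\sin\theta-\delta^2/2}.
\end{align*}
Then $Z-\bar Z=\mathbb{E}_1[Z_0-Z_{\pi/2}\,|\,\eta,N]$. The law of $(N,N')$ is rotation invariant, so for every $\theta$ the derivative $\partial_{\theta}Z_{\theta}=Z_{\theta}\,(N'\cos\theta-N\sin\theta)$ has the law of $ZN'$. By Jensen's and Minkowski's inequalities and the independence of $Z$ and $N'$,
\begin{align}\label{rotation}
\Vert Z-\bar Z\Vert_q\leq\int_0^{\pi/2}\Vert\partial_{\theta}Z_{\theta}\Vert_q\,d\theta=\frac{\pi}{2}\Vert Z\Vert_q\Vert N'\Vert_q=\frac{\pi}{2}\,e^{\frac{q-1}{2}|f|_2^2}\,\kappa(q)\,\delta.
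\end{align}

\emph{The size of $\delta$.} For $s\leq T$, both $\hat{\mathbb{E}}|b^{\star}(\xi_s)|^2$ and $\hat{\mathbb{E}}|\sigma(\xi_s)|^2$ are at most $\Lambda^2$. For the first term in the minimum defining $\Lambda$ this is obvious. For the second it follows from \eqref{M}, because It\^o's formula gives $\frac{d}{ds}\hat{\mathbb{E}}[1+|\xi_s|^2]\leq(2\sqrt M+M)\hat{\mathbb{E}}[1+|\xi_s|^2]$. The Cauchy-Schwarz inequality and It\^o's isometry now yield
\begin{align*}
\hat{\mathbb{E}}|\xi_s-x|^2\leq2\Lambda^2(s^2+s)\leq2\Lambda^2(1+T)s.
\end{align*}
As $m$ is the constant closest to $f$ in $L^2([0,T])$,
\begin{align}\label{delta}
\hat{\mathbb{E}}[\delta^2]\leq\hat{\mathbb{E}}|f-h(x)|_2^2\leq L^2\int_0^T\hat{\mathbb{E}}|\xi_s-x|^2ds\leq L^2\Lambda^2(1+T)T^2.
\end{align}

Subtract \eqref{FKv} from \eqref{FKu}, and apply Minkowski's inequality, \eqref{rotation} and \eqref{delta}:
\begin{align*}
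\Big\Vert u(T,x)-e^{\frac{\eta^2}{2T}}v(T,x,\eta)\Big\Vert_q&\leq\hat{\mathbb{E}}\big[|A|\,\Vert Z-\bar Z\Vert_q\big]\\
&\leq\frac{\pi}{2}\kappa(q)|u_0|_{\infty}e^{T\left(|c|_{\infty}+\frac{q-1}{2}|h|_{\infty}^2\right)}\hat{\mathbb{E}}[\delta]\leq\mathcal{C}_0T.
\end{align*}
This proves Theorem \ref{main}.\qed

\begin{remark}\label{example}
The following example is not part of the proof. It shows that the factor $\sqrt M$ in Remark \ref{comparison} cannot be dropped.

Take $d=1$, $q=2$, $x=0$, $b=0$, a constant $\sigma>0$ and $h=\sin$, so that $c=0$ and $L=|h|_{\infty}=1$. Let $u_0$ be the $\mathcal{N}(\sigma\sqrt T,\sigma^2T)$ density. All data are smooth with bounded derivatives, so the backward Kolmogorov equation \eqref{Kolmogorov} has a bounded classical solution. By scaling, $\xi_{rT}=\sigma\sqrt T\beta_r$ for a standard Brownian motion $\beta$, and $A=|u_0|_{\infty}e^{-(\beta_1-1)^2/2}$.

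Let $R:=\hat{\mathbb{E}}[A(Z-\bar Z)]$ be the error. Put $g(s):=T^{-1/2}\operatorname{sgn}(T/2-s)$ and $G:=\int_0^Tg(s)dY_s$. Then $G$ is standard normal, $\mathbb{E}_1[\bar ZG]=0$ and $\mathbb{E}_1[ZG]=\int_0^Tf(s)g(s)ds$. Therefore
\begin{align*}
\frac{\Vert R\Vert_2}{|u_0|_{\infty}T}\geq\frac{\mathbb{E}_1[RG]}{|u_0|_{\infty}T}=\hat{\mathbb{E}}\left[e^{-\frac{(\beta_1-1)^2}{2}}\int_0^1\operatorname{sgn}\big(r-\tfrac12\big)\frac{\sin(\sigma\sqrt T\beta_r)}{\sqrt T}\,dr\right].
\end{align*}
By dominated convergence and $\hat{\mathbb{E}}[\beta_r\,|\,\beta_1]=r\beta_1$, as $T\to0$ the right-hand side tends to
\begin{align*}
\frac{\sigma}{4}\,\hat{\mathbb{E}}\Big[\beta_1e^{-\frac{(\beta_1-1)^2}{2}}\Big]=\frac{e^{-1/4}}{8\sqrt2}\,\sigma.
\end{align*}
On the other hand, for any fixed $M$, the ratio $\mathcal{C}/|u_0|_{\infty}$ tends to $2\sqrt{2/3}\,\kappa(q_2)\sqrt{1+K^2}$, which does not involve $\sigma$. Choosing first $\sigma$ large and then $T$ small gives $\Vert R\Vert_2>\mathcal{C}T$. Since \eqref{M} holds here with $M=\sigma^2$, no correcting factor of order smaller than $\sqrt M$ as $M\to\infty$ would suffice.
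\end{remark}

\end{document}
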